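# Locking of Discrete Pre-Shapes: The Sharp Threshold Exponent for Node Movement on Tetrahedral Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesh deformation methods move the nodes of a mesh and keep its connectivity. In the continuum, pre-shape parameterization tracking reaches every smooth positive node density of the correct mass. We study how much of this survives on simplicial meshes with straight cells.

Among tetrahedral meshes of the cube with cell diameters at most $h$ and inradii at least $h^{2+\alpha}$, where $0<\alpha\le1$, the least mobile ones allow a largest displacement of $h^{\alpha+o(1)}$. Hence there are meshes with smallest inradius $h^{2+o(1)}$ on which, for any fixed smooth data, the attainable decrease of the tracking objective tends to zero. If the inradii are much larger than $h^2$, the infimum of the objective tends to zero instead. In the plane there is no such restriction on displacements: every homeomorphism of the square fixing the boundary is uniformly approximated on all sufficiently fine meshes. We also construct shape-regular, strongly graded tetrahedral meshes with $N$ cells on which every valid node movement leaves a cell of volume at most $e^{-cN}$.

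## 1 Introduction

The accuracy of a finite element computation depends on where the mesh nodes lie. Moving them is an attractive way to adapt a mesh, because connectivity and data structures stay as they are. The one indispensable requirement is that the moved mesh remains valid.

Luft and Schulz [13] formulate this task as an optimization problem for parameterized shapes, called pre-shapes. Their parameterization tracking problem has an exact solution in every dimension [13, Prop. 2], and all its stationary points are global minimizers [13, Prop. 3]. These results concern smooth embeddings. An implementation only has access to maps which are affine on the cells of a given mesh. One might hope that the continuum results hold at least approximately on every fine mesh.

We show that this fails completely in dimension three, and we find the exponent at which the failure begins. Let $h$ be the largest cell diameter and $r$ the smallest inradius of a mesh of the cube. If $r/h^2\to\infty$, interpolation solves the tracking problem asymptotically. For $r\ge h^{2+\alpha}$ with $0<\alpha\le1$, interpolation still provides displacements of order $h^\alpha$. Our main result, Theorem 3, constructs meshes in this class on which no valid movement exceeds $h^{\alpha-o(1)}$. The bound covers all cellwise affine embeddings which fix the eight corners. It is therefore independent of the objective, the metric and the algorithm, and sliding boundary nodes do not help.

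Two further results complete the picture. Theorem 1 shows that planar meshes never lock in this way, however degenerate their cells are. Theorem 4 shows that shape regularity in dimension three does not prevent an exponential grading which no movement can remove. Our three-dimensional meshes are built for the purpose, and we make no claim about the typical output of mesh generators.

**Literature Review.** Mesh deformation methods rest on theorems of Moser [14] and Dacorogna and Moser [4], which Liao and Anderson [12] turned into an algorithm. It is known that cell areas of a fixed planar triangulation cannot always be prescribed exactly [16, 11]. The corresponding decision problem for volumes is complete for the existential theory of the reals [5]. These obstructions concern individual cells and do not exclude that the macroscopic node distribution can be adapted. The planar theory of convex combination maps [18, 6] is known to fail for tetrahedra [7], but this concerns one method of constructing valid meshes.

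The closest results come from discrete geometry. Abrahamsen, Kleist and Miltzow [1] encode line arrangements in simplicial complexes in $\mathbb R^3$, using long edges which run through tunnels. Goodman, Pollack and Sturmfels [10] use partially rigid point configurations to force a large spread. Bárány, Pór and Valtr [2] show that orientation preserving maps of a planar grid are nearly projective. Goaoc and Padrol [9] make any full-dimensional point configuration nearly rigid by adding generic points.

The last three works prescribe the orientations of all nondegenerate simplices spanned by the points, whereas a mesh only controls non-overlapping cells. Our long edges are related to those of [1], and Lemma 1 is a relative of [2, 9] with a topological hypothesis. We are not aware of an earlier sequence of meshes of a fixed domain whose size and mobility both tend to zero, even without a bound on the inradii.

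## 2 General Theory for Discrete Pre-Shapes

**Discrete Pre-Shape Spaces.** Let $\mathbb D=[0,1]^d$ with $d\in\{2,3\}$. A *mesh* $\mathcal T$ is a finite conforming partition into simplices. We write $h(\mathcal T)$ for the largest diameter and $r(\mathcal T)$ for the smallest inradius of its cells. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 1 (Discrete Pre-Shapes and Mobility).** The space $\operatorname{Emb}(\mathcal T)$ consists of the homeomorphisms of $\mathbb D$ which are affine on each cell and fix $\partial\mathbb D$ pointwise. The *mobility* of $\mathcal T$ is
$$\mu(\mathcal T):=\sup_{\varphi\in\operatorname{Emb}(\mathcal T)}\|\varphi-\mathrm{id}\|_\infty .$$

For an initial density $g$ and a target $f$, the tracking objective of [13] for volume meshes is
$$\mathfrak J^\tau(\varphi)=\frac12\int_{\mathbb D}(\rho_\varphi-f)^2\,dx,\qquad \rho_\varphi:=\frac{g}{\det D\varphi}\circ\varphi^{-1}.$$
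We call $g,f$ *smooth data* if both are smooth and positive on $\mathbb D$ and have the same integral. The standard interpolation estimate gives the positive results against which our examples will be measured.

**Proposition 1 (Mobility by Interpolation).**

(i) If $h(\mathcal T)$ is small enough, then $\mu(\mathcal T)\ge c\min\{1,\,r(\mathcal T)/h(\mathcal T)^2\}$.

(ii) If $h(\mathcal T_k)^2/r(\mathcal T_k)\to0$, then $\inf_{\operatorname{Emb}(\mathcal T_k)}\mathfrak J^\tau\to0$ for all smooth data.

*Proof.* Let $IW$ be the nodal interpolant of a smooth map $W$. On each cell, $IW$ differs from a first order Taylor polynomial of $W$ by an affine map of size $O(h^2)$. Therefore $\|D(IW)-DW\|_\infty\le C_Wh^2/r$.

For (i), fix $W$ with compact support in the open cube and $W=e_1$ on $[\frac14,\frac34]^d$. For $t=c\min\{1,r/h^2\}$ the map $t\,IW$ is a contraction. Hence $\mathrm{id}+t\,IW$ lies in $\operatorname{Emb}(\mathcal T)$, and it moves some node by $t$.

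For (ii), approximate $f$ in $L^2$ by a smooth positive $\tilde f$ which has the same integral and equals $g$ near $\partial\mathbb D$. Then $g-\tilde f$ is the divergence of a compactly supported field. Moser's flow [14] gives a diffeomorphism $\psi$, equal to the identity near $\partial\mathbb D$, with $\rho_\psi=\tilde f$. Its interpolants converge in $W^{1,\infty}$. They are thus injective for large $k$, and their objective values converge to $\frac12\|\tilde f-f\|_{L^2}^2$. ∎

In the plane, uniform approximation needs no condition on the inradii.

**Theorem 1 (Planar Meshes Do Not Lock).** Let $\mathcal T$ be any mesh of $[0,1]^2$, and let $\psi$ be a homeomorphism of the square which fixes the boundary pointwise. Put $s:=\max_{T\in\mathcal T}\operatorname{diam}\psi(T)$. Then some $\varphi\in\operatorname{Emb}(\mathcal T)$ satisfies $\|\varphi-\psi\|_\infty\le Cs$, with an absolute constant $C$.

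*Proof.* We use Floater's theorem [6]: an edgewise affine homeomorphism from the boundary of a triangulated disc onto the boundary of a convex polygon extends to a cellwise affine homeomorphism, provided no interior edge has both ends mapped to the same side.

We may assume $s\le1/100$, since otherwise the identity works. Fix $H=1/n\in[20s,40s]$. Positions refer to the curved mesh $\psi(\mathcal T)$. Sample a horizontal or vertical line so finely that consecutive sample points lie in intersecting cells. Common nodes of these cells give a walk along edges between opposite sides of the square. Its nodes are within $s$ of points which advance monotonically along the line.

For $0<i<n$, take the walk along $x_2=iH$. Let $\gamma_i$ be a shortest subsequence of it which is an edge path from the left side to the right side. Let $\gamma_0,\gamma_n$ be the bottom and top sides. For $0\le i<n$ and $0<j<n$, let $\gamma_{ij}$ be a shortest subsequence of the walk along $x_1=jH$ which is an edge path from $\gamma_i$ to $\gamma_{i+1}$.

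By minimality these paths are simple and have no chords, and they meet the two curves they connect only in their ends. The sides of the square have no chords either, since they are straight in $\mathcal T$. The paths thus cut the mesh into $n^2$ discs. Each disc is bounded by four chordless paths and lies within $Cs$ of the corresponding square of the $H$-grid.

Place the nodes of $\gamma_i$, $0<i<n$, in their order on the segment joining its ends. By monotonicity, we can do so such that the ends of the vertical paths of column $j$ receive abscissae within $s$ of $jH$. Then place each $\gamma_{ij}$ on the segment joining its ends. The boundaries of the discs become the boundaries of convex quadrilaterals which tile the square, and each quadrilateral lies within $Cs$ of its grid square. Applying Floater's theorem to each disc defines $\varphi$. ∎

In particular, along any sequence of planar meshes with $h\to0$, the densities $\rho_\varphi$ can be made to converge weakly, as measures, to any smooth target. From now on $d=3$.

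**Projective Rigidity.** In space, edges can be linked, and a straight edge cannot bend around another one. We use two standard facts.

- **(L)** A continuous injective map from a convex body into $\mathbb R^3$ preserves linking numbers of closed curves up to sign.
- **(F)** Five points, no four of them coplanar, form a *frame*. The projective map between two frames is unique and depends smoothly on them. So if a projective map sends one $\theta$-perturbation of a fixed frame to another, with $\theta$ small, it is $C\theta$-close to the identity in $C^1$ on any fixed ball.

The corners of a cube contain a frame. We also apply (F) after translation and rescaling. A projective map is *finite* on a set if it sends no point of that set to infinity. For a ball $B$, we write $\lambda B$ for the concentric ball with $\lambda$ times the radius.

**Lemma 1 (Dense Nets Are Nearly Rigid).** Let $B$ be the closed unit ball. For every $\theta>0$ there is $\eta\in(0,\theta]$ with the following property. Let $P\subset4B$ be finite and $\eta$-dense in $4B$. Let $\varphi:4B\to\mathbb R^3$ be continuous, injective and affine on every segment with ends in $P$. Then there is a projective map $\Pi$, finite on $\operatorname{conv}\varphi(P\cap B)$, such that
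$$|\Pi\varphi(p)-p|\le\theta\qquad\text{for all }p\in P\cap B.$$

*Proof.* Suppose there are counterexamples $(P_k,\varphi_k)$ with $\eta=1/k$. For a point $x$, we let $x_k\in P_k$ be any sequence converging to $x$, and we put $x_k':=\varphi_k(x_k)$.

*Step 1: sides of planes are preserved.* Let $a,b,c$ be non-collinear interior points of $4B$ with plane $H$. The points $a_k',b_k',c_k'$ span a plane $H_k$, by injectivity on the boundary of the triangle. Let $x,y\notin H$. We claim that, for large $k$, the points $x_k',y_k'$ are off $H_k$, and that they lie on the same side of $H_k$ exactly if $x,y$ lie on the same side of $H$.

It suffices to prove this along a further subsequence of any subsequence. So assume that the subsets of $P_k$ mapped into the two closed half-spaces of $H_k$ have Hausdorff limits $F_+$ and $F_-$. These cover $4B$. A closed curve in a closed half-space does not link a disjoint closed curve in the bounding plane. By (L), no triangle with all vertices in $F_+$, or all in $F_-$, has a boundary which links that of $abc$.

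Let $\pi$ be the projection along the line $ab$ onto $\mathbb R^2$, with $\pi(a)=0$. Let $D_\pm\subset S^1$ be the set of limits of $\pi(z)/|\pi(z)|$ as $z\in F_\pm$ tends to the midpoint of $ab$. These closed sets cover $S^1$. Neither contains three points whose triangle has $0$ in its interior, since this would give a small linked triangle. In particular neither is all of $S^1$, so both are infinite. An infinite set with this property lies in a closed half circle. Hence $D_+$ and $D_-$ are opposite closed half circles.

Let $z\in F_+\setminus H$, and suppose the direction of $\pi(z)$ is not in $D_+$. Then we can choose $z_1,z_2\in F_+$ arbitrarily close to the midpoint of $ab$ such that $\pi(zz_1z_2)$ has $0$ in its interior. The thin triangle $zz_1z_2$ is pierced by $ab$ and misses $bc$ and $ca$, which is impossible. The same applies to $F_-$.

Thus $F_+\setminus H$ and $F_-\setminus H$ lie in opposite closed half-spaces of a plane through $ab$. Likewise they lie in opposite closed half-spaces of a plane through $bc$. Both planes contain the interior point $b$, and $F_+\cup F_-=4B$. So the planes coincide and equal $H$, which proves the claim.

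*Step 2: the maps are asymptotically power maps.* Let $\Delta$ be a regular tetrahedron with center $o=0$ and inradius $5/4$. It lies in the interior of $4B$. With its barycentric coordinates $\lambda_0,\dots,\lambda_3$, put $t_i:=\log(\lambda_i/\lambda_0)$. Then $(t_1,t_2,t_3)$ maps $\operatorname{int}\Delta$ onto $\mathbb R^3$.

Approximate the vertices of $\Delta$ in $P_k$, and let $\Delta_k$ be the tetrahedron spanned by their images. By Step 1, for each $p\in\operatorname{int}\Delta$ we eventually have $p_k'\in\operatorname{int}\Delta_k$. Let $G_i$ be the corresponding logarithmic coordinates of $\Delta_k$, shifted to vanish at $o_k'$. Step 1, applied to planes through an edge of $\Delta$, gives for $0\le i,j\le3$ and large $k$
$$(t_i-t_j)(p)<(t_i-t_j)(q)\ \Longrightarrow\ (G_i-G_j)(p_k')<(G_i-G_j)(q_k').\tag{1}$$
For $1\le i,j\le3$ this implies, again for large $k$,
$$t_i(q)-t_i(p)<t_j(v)-t_j(u)\ \Longrightarrow\ G_i(q_k')-G_i(p_k')<G_j(v_k')-G_j(u_k').\tag{2}$$
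Indeed, for $i\ne j$ choose $x,y$ with
$$t_i(x)<t_i(p),\quad t_i(y)>t_i(q),\quad t_j(x)>t_j(u),\quad t_j(y)<t_j(v),$$
with margins so small that $t_i(y)-t_i(x)<t_j(y)-t_j(x)$. Apply (1) to these five inequalities. For $i=j$, interpose an increment of another coordinate.

Fix $z$ with $t_1(z)=1$, and put $\kappa_k:=G_1(z_k')>0$. Suppose $t_i(q)-t_i(p)<m/n$ with positive integers $m,n$. Split the way from $p$ to $q$ into $m$ equal steps in the coordinates $t$, and the way from $o$ to $z$ into $n$ equal steps. Comparing the steps by (2) and averaging gives $G_i(q_k')-G_i(p_k')<\kappa_km/n$. The same holds with both inequalities reversed. Therefore
$$G_i(p_k')/\kappa_k\to t_i(p)\qquad\text{for all }p\in\operatorname{int}\Delta.$$

*Step 3: the power is one.* Along a subsequence, $\kappa_k\to\kappa\in[0,\infty]$. Let $M_\kappa$ be the power mean of two positive numbers, so that $M_0$ is the geometric mean and $M_\infty$ the maximum. By Step 2,
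$$\Big(\tfrac12\big(e^{G_1}+e^{G_2}\big)(p_k')\Big)^{1/\kappa_k}\to M(p):=M_\kappa\Big(\frac{\lambda_1}{\lambda_0},\frac{\lambda_2}{\lambda_0}\Big)(p).$$
The function $e^{G_1}+e^{G_2}$ is linear fractional on $\operatorname{int}\Delta_k$, so its extreme values on a tetrahedron are taken at vertices. By Step 1, containment in the interior of a tetrahedron is eventually preserved. Hence $M$ also takes its extreme values on every tetrahedron at vertices, and by continuity on every segment at the ends. Its level sets are therefore convex. The curve $M_\kappa=1$ is straight only for $\kappa=1$.

Let $\Pi_k$ be the projective map from $\Delta_k$ onto $\Delta$ with $t\circ\Pi_k=G$. We have shown $\Pi_kp_k'\to p$ for every convergent sequence in $P_k\cap B$. By compactness $\Pi_k$ has the required properties for large $k$, a contradiction. ∎

Lemma 1 gives no rate, and we will use it only with a fixed $\theta$. The precision comes from the following linear estimate. Let $\mathcal E$ be the set of vectors $e_i$ and $e_i\pm e_j$ with $i<j$.

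**Lemma 2 (Stability of Grids).** Let $A=\{0,\dots,n\}^3$ with $n\ge3$ fixed. Let $z_a\in\mathbb R^3$ be sufficiently close to $a$ for every $a\in A$. Assume
$$|(z_{b+e}-z_b)\times(z_{b-e}-z_b)|\le s\qquad\text{whenever } e\in\mathcal E\text{ and }b\pm e\in A.$$
Then a projective map $\Pi$ close to the identity satisfies $|\Pi z_a-a|\le Cs$ for all $a\in A$.

*Proof.* Let $F(z)$ collect the cross products. The kernel of its derivative at the undeformed grid consists of the fields $w$ with $e\times\Delta_e^2w=0$, where $\Delta_e^2$ is the central second difference. We show that these are the infinitesimal projective maps, that is, affine fields plus $\ell(x)x$ with $\ell$ linear.

Consider a plane $x_3=\text{const}$ with coordinates $(x,y)$. The directions $e_2$ and $e_1$ give
$$w_1=p_1(x)+q_1(x)y,\qquad w_2=p_2(y)+q_2(y)x.$$
Adding and subtracting the equations for the two diagonals gives, at interior points,
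$$\begin{aligned}\Delta^2p_1(x)+y\,\Delta^2q_1(x)&=q_2(y+1)-q_2(y-1),\\ \Delta^2p_2(y)+x\,\Delta^2q_2(y)&=q_1(x+1)-q_1(x-1).\end{aligned}$$
There are at least two interior values of $x$ and of $y$, so all four second differences are constant. Comparing slopes yields $\Delta^2q_1=2\Delta^2q_2$ and $\Delta^2q_2=2\Delta^2q_1$, so both vanish. The equations now say that $(w_1,w_2)$ is an affine field plus a linear form times $(x,y)$.

On each plane $x_1=\text{const}$, the second differences of $w_1$ along $e_2$, $e_3$ and $e_2+e_3$ vanish, so $w_1$ is affine there. Together with the planar result, and by symmetry, $w_i=x_i\ell_i(x)+\text{affine}$, where the linear forms $\ell_i$ and $\ell_j$ agree on $e_i$ and $e_j$. Hence all $\ell_i$ are equal.

By the implicit function theorem, there is $\Pi$ near the identity such that $w_a:=\Pi z_a-a$ is orthogonal to this kernel. Since $\Pi$ preserves lines and is Lipschitz near $A$, we have $|F(\Pi z)|\le Cs$. On the other hand $|F(\Pi z)|\ge c|w|-C|w|^2$, and $w$ is small. ∎

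**Meshes with Prescribed Edges.** We need to complete a system of long segments to a mesh without subdividing them, and with inradii almost as large as the distances between them. First we wrap each segment in a thin body with a fine boundary.

**Lemma 3 (Pencils).** Let $\Theta\subset\mathbb R^2$ be an equilateral triangle with center $0$ and circumradius $1$, and let $k\ge2$. The *pencil*
$$\operatorname{conv}\big(\{0,\,2^ke_3\}\cup(\Theta\times[1,2^k-1])\big)$$
has a mesh with inradii at least $c/k^2$ in which the axis $[0,2^ke_3]$ is a single edge. Its boundary consists of three triangles at each tip and of rectangles of height one split by diagonals.

*Proof.* We first triangulate a region in a half-plane with coordinates $(z,y)$. The nodes of level $j\in\{0,\dots,k\}$ lie over the multiples of $2^{k-j}$ in $[0,2^k]$. They have height $y=j/k$, except that the two ends have height $0$. Write $p_j$ for the node of level $j$ over $p$.

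For $j<k$ and consecutive $p,q$ of level $j$ with midpoint $s$, take the triangles $p_jq_js_{j+1}$, $p_jp_{j+1}s_{j+1}$ and $q_jq_{j+1}s_{j+1}$, omitting degenerate ones. They fill the region between levels $j$ and $j+1$. A triangle of horizontal extent $l\ge1$ has area at least $l/(2k)$.

For each such triangle $\tau$ and each side $S$ of $\Theta$, the set $\{(y\xi,z):(z,y)\in\tau,\ \xi\in S\}$ is a convex polytope. These polytopes tile the pencil face to face. Triangulate them compatibly without new vertices, by pulling the vertices in a fixed order. Each tetrahedron has a vertex over every vertex of $\tau$. It has two over one of them, at distance at least $1/k$. Its volume is therefore at least $cl/k^2$, while its surface area is at most $Cl$. This bounds the inradius. ∎

For the remaining space we use Bing's extension theorem [3, Section I.2]: every finite geometric simplicial complex in $\mathbb R^3$ is a subcomplex of a geometric triangulation of a large convex polytope containing it in its interior. We need a uniform version. Call a complex *$(D,s)$-tame* if its simplices have diameter at most $D$ and any two disjoint simplices have distance at least $s$.

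**Lemma 4 (Uniform Extension).** Every finite $(D,s)$-tame complex of dimension at most two extends, without subdivision, to a complex whose tetrahedra cover a prescribed bounded set and have inradii at least $c(D,s)>0$.

*Proof.* We first note that the triangulation in Bing's theorem can be chosen with diameters below $D+\gamma$, for any $\gamma>0$. Let $K$ be the given complex, and subdivide barycentrically while holding $K$ fixed (cf. [15, §16]). After one step, each simplex meeting $K$ is the join of a face $\tau\in K$ and a face disjoint from $K$. On it, let $\lambda$ be the affine function equal to $0$ on $\tau$ and to $1$ on the other face. Each further step multiplies the maximum of $\lambda$ over the simplices meeting $K$ by at most $3/4$, so these simplices approach $\tau$. Once they are close enough, further steps make the others small as usual.

Put $J=\lceil2D\rceil+10$ and $\gamma=J^{-3}$. Color the unit lattice cubes which meet the prescribed set by their position modulo $J$, and treat one color at a time. Suppose the current complex is $(D',s')$-tame with $D'+\gamma\le D+1$. For a cube $Q$ of the current color, let $K_Q$ be generated by the simplices within distance $D+2$ of $Q$. Extend $K_Q$ to a triangulation covering $Q$ with diameters below $D'+\gamma$, and add its tetrahedra which meet $Q$. They have distance at least one from all simplices outside $K_Q$ and from the tetrahedra added for other cubes of this color. So the result is a complex.

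Up to translation, the possible $K_Q$ form finitely many compact families, because they are tame and lie in a bounded region. An extension of $K_Q$ remains valid under small movements of the vertices of $K_Q$. By compactness, the new separation and the new inradii have lower bounds depending only on $D$, $D'$ and $s'$. After $J^3$ steps the set is covered. ∎

**Rigid Fillings.** We can now fill a polyhedron so that its boundary nodes are rigid up to an error almost as small as the cells.

**Theorem 2 (Rigid Fillings).** Let $\Omega\subset\mathbb R^3$ be a compact polyhedron, equal to the closure of its interior. Let $\partial\Omega$ be triangulated by a complex $L$ whose set of vertices $V$ is rational. Assume there is a closed cube $Q_*$ with
$$(v,x]\subset\operatorname{int}\Omega\qquad\text{for all }v\in V,\ x\in Q_*.$$
Let $\varepsilon>0$. For all sufficiently small $\sigma>0$, there is a mesh of $\Omega$ with boundary complex $L$ and inradii at least $\sigma^{1+\varepsilon}$ which has the following property. For every continuous injective $\varphi:\operatorname{conv}\Omega\to\mathbb R^3$ that is affine on the cells, some projective map $\Pi$ satisfies
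$$|\Pi\varphi(v)-v|\le\sigma\qquad\text{for all }v\in V.$$

*Proof.* We surround the points of a grid by nested nets, which force tiny clusters of nodes to remain tiny. Long edges threaded through three clusters then force collinearity.

*Step 1: anchors and rods.* Fix a ball $B_0$ of radius $R$ with $4B_0\subset\operatorname{int}Q_*$, and a rational axis-parallel cube inside $\frac12B_0$. For each $v\in V$, choose rational points $a_i,b_i$ in this cube, $i=1,2,3$, such that $b_i\in(v,a_i)$ and the vectors $a_i-v$ are linearly independent. Let $A$ be a cubic grid in this cube which contains all these points and has at least four points per side. We call its points *anchors*.

The *ideal rods* are the segments $[v,a_i]$ with *middle anchor* $b_i$, and the segments $[b-e,b+e]$ of Lemma 2, scaled to $A$, with middle anchor $b$.

Let $m$ be large, and put $R_j:=2^{-j}R$ and $\delta:=R_m$. We obtain the *rods* by moving each end of an ideal rod which is an anchor by $\delta\xi$. Each such *free end* has its own fixed vector $\xi$ with $|\xi|\le1/10$. Interpolate $\xi$ affinely along each ideal rod, with $\xi=0$ on $V$.

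We choose these vectors generically. Then, at any common point of two ideal rods outside $V$, the difference of their offsets is not in the span of their directions. For overlapping ideal rods, this holds because a generic segment in a plane misses the origin. It follows that rods without a common end have distance at least $c\delta$. Likewise, each free end has distance at least $c\delta$ from the line of any other rod.

*Step 2: nets.* Fix a small $\theta$, depending only on the choices above and on $\varepsilon$, and take $\eta$ from Lemma 1. No constant below depends on $m$. Those in Steps 2 to 4 may depend on $\theta$.

For an anchor $a$, let $B_{a,0}:=B_0$. For $1\le j\le m$, let $B_{a,j}$ be the ball with center $a$ and radius $R_j$. We choose sets $P_j\subset\bigcup_a4B_{a,j}$ of bounded cardinality, such that $P_j\cap4B_{a,j}$ is $\eta R_j$-dense in $4B_{a,j}$ for every $a$. Put $P_{m+1}=\emptyset$. Points of $P_j$ have *level* $j$, and free ends have level $m$.

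The graph $\mathcal G$ has the following edges:

- the rods;
- the segments of length at most $8R_j$ between points of $P_j\cup P_{j+1}$, for every $j$;
- the segments from each free end at $a$ to the points of $P_m\cap4B_{a,m}$.

We place the net points one at a time, after the rods, as in Whitney's general position argument [19]. Density leaves each point of level $j$ free to vary in a ball of radius comparable to $\eta R_j$. By a volume count, we can choose it at distance

- (a) at least $cR_j$ from the line of every rod, and from the affine hull of any one or two earlier vertices with levels in $[j-2,j+2]$;
- (b) at least $cR_j/m^3$ from the affine hull of any one, two or three earlier vertices.

Indeed, there are boundedly many conditions of type (a) and $O(m^3)$ of type (b).

*Step 3: separation.* An edge with a net point of level $j$ as an end has length at most $16R_j$. By (a) and Step 1, two edges with a common end therefore enclose an angle at least $c$. By (b) and Step 1, any two vertices have distance at least $c\delta/m^3$.

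Next, a vertex $q\notin V$ has distance at least $c\delta/m^6$ from the line of any edge $[x,y]$ of which it is not an end. If none of the three points is a net point, this is Step 1. If $q$ is a net point placed last among them, it is (b). If $x$ is a net point placed last, (b) shows that the sine of the angle at $y$ is at least $c/m^3$, which gives the claim.

Finally, take edges $[p,q]$ and $[x,y]$ without a common end, not both rods. The last of the four points to be placed is a net point, say $p$. The distance between the two lines is at least
$$\frac{\operatorname{dist}(p,\operatorname{aff}\{q,x,y\})\cdot\operatorname{dist}(q,\operatorname{aff}\{x,y\})}{|p-q|}\ge\frac{c\,\delta}{m^9}.$$
Choose $w=c\delta/m^9$ such that all edge lengths and all distances between non-adjacent edges exceed $10w$.

*Step 4: the mesh.* The polyhedron $U:=\bigcup_{v\in V}\operatorname{conv}(\{v\}\cup Q_*)$ contains $\mathcal G$ and meets $\partial\Omega$ only in $V$. Every point $x$ of $\mathcal G$ satisfies $\operatorname{dist}(x,\partial U)\ge c\operatorname{dist}(x,V)$. Fix a triangulation of $\partial U$ with $V$ among its vertices. By Bing's theorem, fix a mesh of the closure of $\Omega\setminus U$ which extends it and $L$.

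Subdivide each triangle of $\partial U$ regularly into $\lceil1/w\rceil^2$ triangles. Extend this to the fixed mesh by coning from the barycenters of all simplices outside $L\cup\partial U$, in order of increasing dimension. This leaves $L$ undivided. Each resulting cell is one of finitely many fixed tetrahedra, or the join of a piece of a regularly subdivided edge or face of such a tetrahedron with the opposite face. Comparing volume and surface area gives inradii at least $cw$.

Wrap each edge of $\mathcal G$ in a rescaled pencil, with slices of length in $[w,2w)$ and radius a small constant times $w$. Here $k\le Cm$, so Lemma 3 gives inradii at least $cw/m^2$. Each pencil lies in a narrow cone around its axis at either tip. By Step 3, the pencils meet each other and $\partial U$ only at tips. Moreover, their boundaries and the subdivided $\partial U$ form a complex which is $(C,c)$-tame after scaling by $1/w$. Lemma 4 meshes the rest of $U$.

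We obtain a mesh of $\Omega$ which has every edge of $\mathcal G$ as an edge, and whose inradii are at least
$$c\,2^{-m}m^{-11}.\tag{3}$$

*Step 5: clusters remain small.* Let $\varphi$ be as in the statement. Lemma 1, applied to $(P_j\cup P_{j+1})\cap4B_{a,j}$, gives projective maps with
$$|\Pi_{a,j}\varphi(p)-p|\le\theta R_j\qquad\text{for }p\in(P_j\cup P_{j+1})\cap B_{a,j}.$$
Here $\Pi_{a,0}=\Pi_0$ does not depend on $a$. By (F), the transition $\Pi_{a,j}\Pi_{a,j+1}^{-1}$ maps $2B_{a,j+1}$ into $2B_{a,j}$. It moves points by at most $C_0\theta R_j$ and has Lipschitz constant at most $1+C_0\theta$, where $C_0$ is absolute. Composing, we find that $\Pi_0\Pi_{a,j}^{-1}$ is finite on $2B_{a,j}$, moves its points by at most $2C_0\theta R$, and has Lipschitz constant at most $(1+C_0\theta)^j$ there.

For a free end $q$ at $a$, apply Lemma 1 once more with $q$ added to $P_m\cap4B_{a,m}$. By (F) the resulting map is close to $\Pi_{a,m}$. Hence $\Pi_{a,m}\varphi$ maps the edges from $q$ to $P_m\cap B_{a,m}$ into $2B_{a,m}$. Call these edges, and the edges with both ends in some $(P_j\cup P_{j+1})\cap B_{a,j}$, *inner edges*. Put
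$$\Phi:=\Pi_0\varphi,\qquad z_a:=\Pi_0\Pi_{a,m}^{-1}(a),\qquad \sigma_m:=2\delta(1+C_0\theta)^m.$$
For large $m$ we have shown the following, with an absolute constant $C$.

- $\Phi$ maps each inner edge onto a bounded segment, and moves its ends by at most $C\theta R$.
- $\Phi$ maps $P_m\cap B_{a,m}$ and the free ends at $a$ into the ball of radius $\sigma_m$ around $z_a$, and $|z_a-a|\le C\theta R$.

*Step 6: rods force collinearity.* A rod passes within $\delta/10$ of its middle anchor $b$. It therefore pierces a triangle with vertices in $P_m\cap B_{b,m}$, close to an equilateral triangle of circumradius $\delta/2$ around $b$. We call the boundary of this triangle the *ring* of the rod.

Consider a grid rod with free ends at anchors $a,a'$. Its ends can be joined by a path of inner edges. The path runs through points of $P_m,\dots,P_0$ near $a$, makes a detour through $P_0\cap B_0$, and runs back through $P_0,\dots,P_m$ near $a'$. For small $\theta$, both the path and its image under $\Phi$ keep a distance from $b$ which is bounded below independently of $\theta$ and $m$.

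Rod and path form a polygon which links the ring once. By (L), its image under $\varphi$ meets the solid triangle spanned by the image of the ring. The map $\Pi_0$ sends this triangle into the $\sigma_m$-ball around $z_b$. So the intersection lies on the image of the rod. Hence one line passes within $\sigma_m$ of $z_a$, $z_b$ and $z_{a'}$. Lemma 2 gives $\Pi'$ close to the identity with $|\Pi'z_a-a|\le C\sigma_m$ for all anchors. Put $\Pi:=\Pi'\Pi_0$.

Let $v\in V$, and let $\ell_1,\ell_2,\ell_3$ be the projective lines containing the images of its rods under $\Pi\varphi$. They contain $\Pi\varphi(v)$, and $\ell_i$ passes within $C\sigma_m$ of $a_i$. For $j\ne i$, close the rods $i$ and $j$ by a path of inner edges as before. The resulting polygon links the ring of rod $i$, so $\ell_i$ or $\ell_j$ passes within $C\sigma_m$ of $b_i$.

If $\ell_i$ does not, then both other lines do. They then enclose an angle at least $c$, and so $\Pi\varphi(v)$ is within $C\sigma_m$ of $b_i$. This can happen for at most one $i$. Thus, for two indices, $\ell_i$ passes within $C\sigma_m$ of both $a_i$ and $b_i$. The two corresponding ideal lines cross at $v$, whence $|\Pi\varphi(v)-v|\le C\sigma_m$.

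*Step 7: choice of parameters.* Take $\theta$ so small that $\big((1+C_0\theta)/2\big)^{1+\varepsilon}<1/2$. Given $\sigma$, take the least $m$ with $C\sigma_m\le\sigma$. For small $\sigma$, the bound (3) exceeds $\sigma^{1+\varepsilon}$. ∎

Theorem 2 says nothing about the nodes added in Step 4, which may be quite mobile. They cannot, however, leave the region enclosed by the undivided walls $L$. This is what allows us to lock an entire mesh.

## 3 Application to Parameterization Tracking

**Example 1: Locked Meshes of the Cube.** We tile the cube with small rigid fillings. To reach the sharp exponent, their errors must accumulate only quadratically in the number of tiles per side.

**Theorem 3 (Sharp Mobility Exponent).** Let $0<\alpha\le1$. Let $\mathcal M_\alpha(h)$ be the class of meshes of $[0,1]^3$ with $h(\mathcal T)\le h$ and $r(\mathcal T)\ge h^{2+\alpha}$. For every $\varepsilon>0$ and all sufficiently small $h$,
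$$c\,h^\alpha\le\inf_{\mathcal T\in\mathcal M_\alpha(h)}\mu(\mathcal T)\le h^{\alpha-\varepsilon}.$$
More precisely, there is $\mathcal T\in\mathcal M_\alpha(h)$ such that every injective, cellwise affine $\varphi:[0,1]^3\to\mathbb R^3$ fixing the eight corners satisfies $\|\varphi-\mathrm{id}\|_\infty\le h^{\alpha-\varepsilon}$.

*Proof.* The lower bound is Proposition 1 (i). For the upper bound we work in $[0,n]^3$, where $n$ is a power of two, and rescale at the end.

*Step 1: interlocking compartments.* Divide $[0,n]^3$ into unit cubes, and split the boundary squares by diagonals. Triangulate each interior square with the two additional points $(\frac13,\frac25)$ and $(\frac23,\frac35)$. Raise these two points by a small fixed rational amount in the positive normal direction. Together with three corners of the square, they form a frame.

The unit cubes become *compartments* of diameter at most $2$, and adjacent compartments share a frame. Up to translation there are boundedly many types. Each satisfies the hypothesis of Theorem 2 with its central cube of side $1/2$. Fill the compartments by that theorem, with a precision $\sigma$ such that $\sigma n$ is small.

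Let $\varphi$ be injective and cellwise affine. By (F), the projective maps of adjacent compartments differ by a transition which is $C\sigma$-close to the identity. So each lattice cube of side $4$ has a projective map $\Pi$ with
$$|\Pi\varphi(x)-x|\le C\sigma\quad\text{at its lattice points}.\tag{4}$$

*Step 2: induction on scales.* For a lattice cube $Q$ of side $l\in\{4,8,\dots,n\}$, let $S(Q)$ be its $5\times5\times5$ grid of spacing $l/4$. We claim there is a projective map $\Pi_Q$ with
$$|\Pi_Q\varphi(x)-x|\le C_1\sigma l^2\quad\text{for }x\in S(Q),\tag{5}$$
$$|\Pi_Q\varphi(x+e_i)-\Pi_Q\varphi(x)-e_i|\le C_2\sigma l\quad\text{for lattice points }x,\,x+e_i\in Q.\tag{6}$$
Unnumbered constants below do not depend on $C_1,C_2$, and we take $\sigma n$ small after these are fixed. For $l=4$ the claim follows from (4).

Let $Q$ have side $2l$. Consider its 27 subcubes $Q'$ of side $l$ with corners in $S(Q)$. The grids $S(Q')$ of two subcubes offset by $l/2$ along an axis share a frame. By (5) and (F), all transitions between the maps $\Pi_{Q'}$ are $CC_1\sigma l$-close to the identity in $C^1$, after rescaling by $1/l$. Let $\Pi_*$ be one of these maps, and put $z_x:=\Pi_*\varphi(x)$. Since $\sigma l$ is small, (5) and (6) show that $(z_x-x)/l$ and $z_{x+e}-z_x-e$, for $e\in\mathcal E$, are as small as we wish throughout $Q$.

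Take lattice points $b,\,b\pm e$ in $Q$ and a cube of side $4$ in $Q$ containing them. Let $\Pi$ be its map from (4). By (F), $\Pi_*\Pi^{-1}$ is close to a translation near this cube, and so it is $2$-Lipschitz there. It also preserves lines. Hence $z_b$ is within $C\sigma$ of the segment $[z_{b-e},z_{b+e}]$.

Along any lattice line of direction $e$, the polygon through the points $z_x$ thus turns by at most $C\sigma$ per step, and by at most $C\sigma l$ across $Q$. So the rescaled grid $S(Q)$ satisfies the hypothesis of Lemma 2 with $s=C\sigma l$. We obtain $\Pi_Q$ with error at most $C\sigma l^2$ on $S(Q)$. This constant does not depend on $C_1$ or $C_2$, so (5) holds for $Q$ if $C_1$ was chosen large enough.

For each subcube $Q'$, both $\Pi_Q$ and $\Pi_{Q'}$ satisfy (5) at the corners of $Q'$. By (F), the derivative of $\Pi_Q\Pi_{Q'}^{-1}$ differs from the identity by at most $C_3\sigma l$ within distance $l$ of $Q'$, where $C_3$ depends only on $C_1$. The left side of (6) for $Q$ is therefore at most
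$$C_2\sigma l+C_3\sigma l\,(1+C_2\sigma l)\le C_2\sigma\cdot2l,$$
provided $C_2\ge2C_3$ and $C_2\sigma n\le1$. This closes the induction.

*Step 3: conclusion.* Let $\Pi$ be the map for the whole cube. By (5) and (6), $|\Pi\varphi(x)-x|\le C\sigma n^2$ at all lattice points. By (6) and (F), the transition from the map of a compartment to $\Pi$ is close to a translation on that compartment. Hence every node $v$ of a compartment wall satisfies $|\Pi\varphi(v)-v|\le C(1+\sigma n^2)$.

Now assume that $\varphi$ fixes the eight corners. By (F), the map $\Pi^{-1}$ is $C\sigma n$-close to the identity after rescaling by $1/n$. So $|\varphi(v)-v|\le C(1+\sigma n^2)$ at all wall nodes. By invariance of domain, the image of a compartment lies in the convex hull of the image of its walls. The same bound therefore holds at every point. After rescaling to the unit cube,
$$\|\varphi-\mathrm{id}\|_\infty\le C\big(n^{-1}+\sigma n\big).$$

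We may assume $\varepsilon<\alpha$. Choose $2/h\le n<4/h$ and $\sigma=h^{1+\alpha-\varepsilon/2}$, and use Theorem 2 with $\varepsilon/8$ in place of $\varepsilon$. Then $\sigma n\to0$ as $h\to0$. For small $h$, the diameters are at most $h$ and the inradii are at least $\sigma^{1+\varepsilon/8}/n\ge h^{2+\alpha}$. The displacement is at most $Ch^{\alpha-\varepsilon/2}\le h^{\alpha-\varepsilon}$. ∎

**Corollary 1 (Complete Failure of Parameterization Tracking).** There are meshes $\mathcal T_k$ of $[0,1]^3$ with $h(\mathcal T_k)\to0$ and $r(\mathcal T_k)\ge h(\mathcal T_k)^{2+1/k}$ such that, for all smooth data,
$$\inf_{\varphi\in\operatorname{Emb}(\mathcal T_k)}\mathfrak J^\tau(\varphi)\ \longrightarrow\ \mathfrak J^\tau(\mathrm{id})=\tfrac12\|g-f\|_{L^2}^2 .$$

*Proof.* Apply Theorem 3 with $\alpha=1/k$, $\varepsilon=1/(2k)$, and $h\le1/k$ so small that $\mu(\mathcal T_k)\le1/k$. Any sequence $\varphi_k\in\operatorname{Emb}(\mathcal T_k)$ then converges uniformly to the identity. Hence
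$$\int_{\mathbb D}(\rho_{\varphi_k}-f)(g-f)\,dx=\int_{\mathbb D}g\cdot(g-f)\circ\varphi_k\,dx-\int_{\mathbb D}f\,(g-f)\,dx\ \longrightarrow\ \|g-f\|_{L^2}^2.$$
The Cauchy–Schwarz inequality gives $\liminf\mathfrak J^\tau(\varphi_k)\ge\mathfrak J^\tau(\mathrm{id})$. The identity provides the opposite bound. ∎

So the exponent $2$ in Proposition 1 (ii) cannot be replaced by any larger number. On the meshes $\mathcal T_k$, leaving all nodes in place is asymptotically optimal for every target. The planar conclusion of Theorem 1 fails as well, since $\rho_{\varphi_k}$ can only converge weakly to $g$.

**Example 2: Shape-Regular Meshes with Locked Grading.** By Proposition 1, fine meshes of bounded aspect ratio can follow any fixed smooth data. In practice, however, $g$ is computed from the mesh itself [13, Section 3]. For a mesh with $N$ cells, the cellwise version of this choice is $g=1/(N|T|)$ on each cell $T$. The target $f=1$ then asks for equal volumes, and
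$$\mathfrak J^\tau(\varphi)=\frac12\Big(\frac1{N^2}\sum_{T\in\mathcal T}\frac1{|\varphi(T)|}-1\Big).\tag{7}$$

**Theorem 4 (Exponential Lower Bound).** There are $\kappa,c>0$ and meshes of $[0,1]^3$ with arbitrarily many cells $N$, such that every cell has diameter at most $\kappa$ times its inradius, and every $\varphi\in\operatorname{Emb}(\mathcal T)$ leaves a cell of volume at most $e^{-cN}$. In particular, the infimum of (7) is at least $e^{cN/2}$ for large $N$.

*Proof.* Split the cube into six tetrahedra, and let $\Delta$ be one of them. Let $\Delta'$ be its image under a homothety about its barycenter with a small rational ratio. Then $\Omega=\Delta\setminus\operatorname{int}\Delta'$, with its eight undivided boundary triangles, satisfies the hypothesis of Theorem 2. Indeed, take a small cube $Q_*\subset\operatorname{int}\Delta$ strictly beyond two face planes of $\Delta'$. Every vertex of $\Delta'$ lies on one of these two faces.

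Fix a filling of $\Omega$ with a small $\sigma$, and let $\varphi$ be a homeomorphism which is affine on its cells. Then $\varphi(\Delta')$ is a tetrahedron in the interior of the tetrahedron $\varphi(\Delta)$. For a vertex $v$ of $\Delta'$, let $\Lambda(v)$ be the vector of barycentric coordinates of $\varphi(v)$ in $\varphi(\Delta)$. The ratios
$$\frac{\Lambda_i(v)\,\Lambda_j(v')}{\Lambda_i(v')\,\Lambda_j(v)}$$
are projective invariants. For the undeformed configuration they are close to $1$, because $\Delta'$ is small. By Theorem 2, they are at most $1.1$ for every $\varphi$.

The vectors $\Lambda(v)$ and $\Lambda(v')$ are positive and have sum one. So $\Lambda_j(v')\ge\Lambda_j(v)$ for some $j$, and thus $\Lambda_i(v)\le1.1\,\Lambda_i(v')$ for all $i$. Consequently $\|\Lambda(v)-\Lambda(v')\|_1\le0.2$. The ratio $|\varphi(\Delta')|/|\varphi(\Delta)|$ is the absolute determinant of the four vectors $\Lambda(v)$, and so it is at most $0.2^3<1/2$.

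Nest $k$ homothetic copies of this filling, and keep the innermost tetrahedron as a cell. The mesh has $N\le Ck$ cells, which belong to a fixed finite set of similarity classes. The image of the innermost cell has volume at most $2^{-k}$. ∎

Theorem 4 is sharp up to the value of $c$. In a mesh with aspect ratios at most $\kappa$, cells sharing a face have comparable volumes, so every cell already has volume at least $e^{-C(\kappa)N}$. The planar situation is again different. For a triangle meshed with $N$ cells and three boundary nodes, Schnyder's drawing [17] puts all nodes at barycentric coordinates in $\frac1N\mathbb Z$. Every cell then has at least the fraction $N^{-2}$ of the area.

## 4 Conclusion and Outlook

The continuum theory of parameterization tracking is the same in all dimensions, but its discretization by node movement is not. Fine planar meshes can follow every homeomorphism uniformly. Tetrahedral meshes can follow smooth deformations if their inradii are much larger than $h^2$. They can be locked as soon as inradii $h^{2+\alpha}$ are admitted, and for $0<\alpha\le1$ the worst mobility is $h^{\alpha+o(1)}$. A guarantee for such a method in three dimensions therefore needs an assumption on the initial mesh beyond its fineness.

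Several questions remain open. We have not removed the $o(1)$ from the exponent, so the behavior when $r/h^2$ tends to zero very slowly is undecided. Our construction uses that generic edges in space are disjoint but can be linked, and it does not directly extend to dimension four. In the plane, Theorem 1 gives weak convergence of densities and leaves open the behavior of the $L^2$ objective on degenerate meshes. Finally, it would be useful to know whether locking can occur for Delaunay meshes (cf. [8]) or for curved elements.

## References

1. M. Abrahamsen, L. Kleist, T. Miltzow. Geometric embeddability of complexes is ∃ℝ-complete. *Proc. SoCG*, 2023. arXiv:2108.02585.
2. I. Bárány, A. Pór, P. Valtr. Orientation preserving maps of the square grid. *Proc. SoCG*, 2021.
3. R. H. Bing. *The Geometric Topology of 3-Manifolds*. AMS, 1983.
4. B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7 (1990), 1–26.
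5. M. G. Dobbins, L. Kleist, T. Miltzow, P. Rzążewski. Completeness for the complexity class ∀∃ℝ and area-universality. *Discrete Comput. Geom.* 70 (2023).
6. M. S. Floater. One-to-one piecewise linear mappings over triangulations. *Math. Comp.* 72 (2003), 685–696.
7. M. S. Floater, V. Pham-Trong. Convex combination maps over triangulations, tilings, and tetrahedral meshes. *Adv. Comput. Math.* 25 (2006).
8. P. J. Frey, P.-L. George. *Mesh Generation: Application to Finite Elements*. 2nd ed., Wiley, 2008.
9. X. Goaoc, A. Padrol. An asymptotic rigidity property from the realizability of chirotope extensions. arXiv:2505.14189.
10. J. E. Goodman, R. Pollack, B. Sturmfels. The intrinsic spread of a configuration in $\mathbb R^d$. *J. Amer. Math. Soc.* 3 (1990).
11. L. Kleist. Drawing planar graphs with prescribed face areas. *J. Comput. Geom.* 9 (2018).
12. G. Liao, D. Anderson. A new approach to grid generation. *Appl. Anal.* 44 (1992).
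13. D. Luft, V. Schulz. Pre-shape calculus: foundations and application to mesh quality optimization. arXiv:2012.09124.
14. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120 (1965), 286–294.
15. J. R. Munkres. *Elements of Algebraic Topology*. Addison-Wesley, 1984.
16. G. Ringel. Equiareal graphs. In *Contemporary Methods in Graph Theory*, 1990.
17. W. Schnyder. Embedding planar graphs on the grid. *Proc. SODA*, 1990.
18. W. T. Tutte. How to draw a graph. *Proc. London Math. Soc.* 13 (1963).
19. H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.
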